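# Which Populations Remove the Degree Barrier in Online Strategic Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmadi, Blum and Yang showed that a deterministic learner facing strategic agents on a graph of maximum degree $\Delta$ can be forced to make $\Delta\cdot\mathsf{OPT}$ mistakes, and that fractional classifiers improve this by at most a constant factor. They also considered agents drawn at random from two populations with different manipulation costs. We ask which populations remove the dependence on the graph altogether. In our model the adversary chooses each agent's features and label, and the agent's private value for acceptance is drawn from a known distribution $\mu$.

For every $\mu$, we determine the best multiplicative regret attainable on all weighted graphs, up to a universal constant. We do so for both deterministic and fractional classifiers. In each case the answer is an explicit index $\kappa$ that compares the two tails of $\mu$. Our algorithms make $O(\kappa\cdot\mathsf{OPT}+\ln|\mathcal H|)$ mistakes and see neither original features nor values.

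The two indices can be infinitely far apart. For densities proportional to $x^{\alpha-1}e^{-x^k}$, deterministic classifiers escape the degree exactly when $k\le1$, and fractional classifiers exactly when $1/\alpha+1/k\ge1$. Finally, among distributions whose distribution function has a finite slope at zero, fractional classifiers achieve sublinear regret on all graphs if and only if $\mu$ is uniform on an interval $[0,R]$.

## 1 Introduction

In *strategic classification*, agents pay to alter their features in order to be accepted [HMPW16]. How much an agent will pay depends on what acceptance is worth to them. Two loan applicants with the same credit file may need the loan very differently, and only one may bother to game the score. A lender can know how this willingness is distributed without knowing it for any one applicant.

Ahmadi, Blum and Yang [ABY23] studied the online problem on a manipulation graph, mostly for identical agents. They found a *degree barrier*: the optimal multiplicative regret of deterministic classifiers is $\Theta(\Delta)$. The barrier persists for *fractional* classifiers, which publish an acceptance probability for each vertex. To obtain sublinear regret, they draw a classifier at random and reveal it to the agent.

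In an appendix they let nature decide whether each agent can move one hop, with probability $\beta$, or two hops. They obtain multiplicative regret $O(\min\{\Delta+1/\beta,\Delta^2\})$. So a constant share of less mobile agents already removes one factor of $\Delta$. This suggests our question:

> *For which populations does the degree disappear completely, and do fractional classifiers then help?*

We answer both parts for every distribution of values. The answer depends on how the least mobile agents compare with the most mobile ones. The former make every expert reject some true positives, and the latter make every expert accept some true negatives. A deterministic learner can exploit either effect when it is strong enough. A fractional learner can combine two weak effects, and so succeeds on many populations where every deterministic learner fails. For uniformly distributed values it even has $O(\sqrt{T\ln|\mathcal H|})$ regret, while deterministic learners have no bounded multiplicative regret.

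### 1.1 Related Work

The closest work is [ABY23], whose fractional and two-population models we combine. Its deterministic bounds were extended to infinite classes by Cohen et al. [CMMS24] and refined through the strategic Littlestone dimension by Ahmadi, Yang and Zhang [AYZ24]. Hutton, Melrod and Shao [HMS26] obtain the optimal regret $O(\sqrt{T\ln|\mathcal H|})$ when the sampled classifier is hidden from the adversary but revealed to the agent. In our models the adversary knows everything about the classifier that the agent knows. We know of no earlier guarantee in these models that is independent of the graph and logarithmic in $|\mathcal H|$.

Shao, Blum and Montasser [SBM23] study private manipulation radii chosen *adversarially*. They prove a mistake lower bound of $|\mathcal H|-1$ when the learner commits before seeing the original features. When it sees those features first, their Strategic Halving algorithm plays the expert at median distance from the agent. We borrow the median distance from them, and evaluate it at all vertices at once.

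Braverman and Garg [BG20] use Lipschitz acceptance probabilities to deter manipulation in a one-dimensional offline problem. We use this idea and their Lipschitz envelope. Related offline questions are studied in [PS22, GG25], heterogeneous gaming ability in [FK19], and randomly perturbed responses in [JMH21]. We also use two standard devices: inverting a known noise matrix to get unbiased losses [NDRT13], and viewing a menu of lotteries as a random posted price [Mye81].

## 2 Model

### 2.1 Strategic Classification with Random Values

The feature space $\mathcal X$ is the vertex set of a finite connected undirected graph with positive edge weights. Let $d$ be its shortest-path metric. An *instance* is such a graph together with a class $\mathcal H$ of experts $h:\mathcal X\to\{\pm1\}$. A *population* is a distribution $\mu$ on $[0,\infty)$. For $r\sim\mu$ write
$$F(x)=\Pr[r<x],\qquad \bar F(x)=\Pr[r\ge x],$$
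so that $F(0)=0$ and $F(\infty)=1$.

The learner knows the instance and $\mu$. Round $t\in[T]$ proceeds as follows.

1. The learner publishes a fractional classifier $p_t:\mathcal X\to[0,1]$. It is *deterministic* if its values lie in $\{0,1\}$.
2. The adversary sees $p_t$ and the history, and chooses features $u_t$ and a label $y_t\in\{\pm1\}$.
3. Nature independently draws a value $r_t\sim\mu$, and the agent moves to
$$v_t\in\arg\max_{v}\ \big[r_t\,p_t(v)-d(u_t,v)\big].$$
Ties favor larger $p_t(v)$, as in [ABY23], and are then broken by a fixed known order.
4. The agent is accepted with probability $p_t(v_t)$. The learner observes $(v_t,y_t)$.

An agent who moves must have $r_t\,(p_t(v_t)-p_t(u_t))\ge d(u_t,v_t)>0$. In particular, moves strictly increase $p_t$.

The weighted-graph model of [ABY23] has $r\equiv1$. Their two populations have $r\in\{1,2\}$ and unit weights, and there $r_t$ is revealed after the round. Here it stays private.

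### 2.2 Learner's Objective

Let $\ell(p,u,y)$ be the probability that $p$ misclassifies the agent $(u,y)$, averaged over $r$. For an expert $h$, let $d_h(u)$ be the distance from $u$ to $h^{-1}(+1)$, which is $\infty$ if that set is empty. Then
$$\ell(h,u,+1)=F(d_h(u)),\qquad \ell(h,u,-1)=\bar F(d_h(u)).$$
Following the two-population model, we compare
$$\mathsf{Mistake}=\mathbb E\sum_t\ell(p_t,u_t,y_t)\qquad\text{with}\qquad \mathsf{OPT}=\min_{h\in\mathcal H}\mathbb E\sum_t\ell(h,u_t,y_t).$$
The *regret* is $\mathsf{Mistake}-\mathsf{OPT}$.

The *optimal ratio* $\rho_{\rm frac}(\mu)$ is the infimum of all $\rho\ge1$ such that, on every instance, some learner guarantees $\mathsf{Mistake}\le\rho\cdot\mathsf{OPT}+o(T)$. The $o(T)$ term may depend on the instance. We define $\rho_{\rm det}(\mu)$ in the same way for deterministic classifiers. An infinite ratio means that no graph-independent guarantee exists.

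We use two standard facts about Hedge, which keeps a distribution $w_{t+1}(h)\propto w_t(h)e^{-\eta c_t(h)}$ with $w_1$ uniform [CL06]. If all losses lie in an interval of length $B$, a suitable $\eta$ gives regret at most $B\sqrt{T\ln|\mathcal H|/2}$. If $|\eta c_t(h)|\le1$ throughout, then for every $h^\star$,
$$\sum_t\langle w_t,c_t\rangle\le\sum_tc_t(h^\star)+\frac{\ln|\mathcal H|}{\eta}+\eta\sum_t\langle w_t,c_t^2\rangle.\tag{1}$$

## 3 Overview of Results

| Population | $\rho_{\rm det}$ | $\rho_{\rm frac}$ |
|---|---|---|
| $r\equiv1$ or $r\in\{1,2\}$, as in [ABY23] | $\infty$ | $\infty$ |
| Uniform on $[0,1]$ | $\infty$ | $1$ |
| Density $\frac12+x$ on $[0,1]$ | $\infty$ | $2$ |
| Density $2x$ on $[0,1]$ | $\infty$ | $\infty$ |
| Exponential | in $(1,\infty)$ | in $(1,\infty)$ |
| Norm of a standard Gaussian in $\mathbb R^j$, $j\le2$ | $\infty$ | in $(1,\infty)$ |
| Norm of a standard Gaussian in $\mathbb R^j$, $j\ge3$ | $\infty$ | $\infty$ |

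*Table 1. Consequences of Theorem 3.2, Corollary 3.3, and Theorems 6.1 and 6.3.*

**Two indices.** Picture a vertex that lies at distance $a$ from every expert's positive region, each in a different direction. The experts reject a true positive there with probability $F(a)$. They accept a true negative who starts $b-a$ farther out with probability $\bar F(b)$.

A deterministic learner that accepts the vertex lets this true negative in with probability $\bar F(b-a)$. A fractional learner can instead keep the two acceptance probabilities within $(b-a)/s$ of each other. This deters all values below $s$, at a total error of $1-(b-a)/s$ on agents who stay. The indices measure the cost of the better option.

**Definition 3.1.** The index $\kappa_{\rm det}(\mu)$ is the least $K\ge1$ such that, for all $0\le a<b$,
$$\bar F(b-a)\le K\bar F(b)\qquad\text{or}\qquad 1\le K\big(F(a)+\bar F(b)\big).\tag{2}$$
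The index $\kappa_{\rm frac}(\mu)$ is the least $K\ge1$ such that, for all $0\le a<b$ and $s>0$,
$$\bar F(s)\le K\bar F(b)\qquad\text{or}\qquad 1-\frac{b-a}{s}\le K\big(F(a)+\bar F(b)\big).\tag{3}$$
An index is $\infty$ if no such $K$ exists.

The conditions are closed in $K$, so finite indices are attained. Also $\kappa_{\rm frac}\le\kappa_{\rm det}$, because (3) is trivial for $s\le b-a$ and follows from (2) otherwise. Our main theorem says that this one picture is, up to constants, the worst case among all graphs and classes.

**Theorem 3.2.** *For every population $\mu$,*
$$\kappa_{\rm det}\le\rho_{\rm det}\le5\kappa_{\rm det}\qquad\text{and}\qquad\tfrac12\kappa_{\rm frac}\le\rho_{\rm frac}\le20\kappa_{\rm frac}.$$
*Both upper bounds hold with additive term $O(\ln|\mathcal H|)$, with a universal constant.*

Sections 4 and 5 prove the two halves. The lower bounds hold even if $u_t$ and $r_t$ are revealed after each round.

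**Evaluating the indices.** We prove the following in Appendix A.1.

**Corollary 3.3.**

1. *If $\Pr[r=0]>0$, then $\rho_{\rm det}\le5/\Pr[r=0]$. If $\mu$ has bounded support, then $\rho_{\rm det}\ge1/\Pr[r=0]$.*
2. *If $\liminf_{x\downarrow0}F(x)/x>0$, then $\rho_{\rm frac}<\infty$. For bounded support, the converse holds.*
3. *Let $\mu$ have density proportional to $x^{\alpha-1}e^{-x^k}$, with $\alpha,k>0$. Then $\rho_{\rm det}<\infty$ if and only if $k\le1$, and $\rho_{\rm frac}<\infty$ if and only if $1/\alpha+1/k\ge1$.*

**Sublinear regret.** Section 6 computes $\rho_{\rm frac}$ exactly for every nondecreasing density on $[0,R]$. It then shows that, under a regularity condition at zero, only the uniform population permits sublinear regret on all instances.

## 4 Deterministic Classifiers

### 4.1 Upper Bound: Median-Distance Algorithm

Given a distribution $w$ on $\mathcal H$, define the *median distance*
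$$m(v)=\min\big\{x\in[0,\infty]:\ w(\{h:d_h(v)\le x\})\ge\tfrac12\big\}.$$
Each of the sets $\{h:d_h(v)\le m(v)\}$ and $\{h:d_h(v)\ge m(v)\}$ has weight at least $1/2$. Since every $d_h$ is 1-Lipschitz,
$$m(u)\le m(v)+d(u,v).\tag{4}$$

> **Algorithm 1.** Set $C=2\kappa_{\rm det}$ and give every expert weight 1. In round $t$:
>
> 1. Compute $m_t$ from the normalized weights. Accept $v$ if and only if $F(m_t(v))<1/C$.
> 2. On a false positive, halve the weight of each $h$ with $d_h(v_t)\le m_t(v_t)$.
> 3. On a false negative, halve the weight of each $h$ with $d_h(v_t)\ge m_t(v_t)$.

**Theorem 4.1.** *If $\kappa_{\rm det}<\infty$, Algorithm 1 satisfies $\mathsf{Mistake}\le5\kappa_{\rm det}\cdot\mathsf{OPT}+4\ln|\mathcal H|$.*

*Proof.* We first observe that
$$F(a)<1/C\quad\Longrightarrow\quad\bar F(x)\le C\bar F(x+a)\ \text{ for all }x\ge0.\tag{5}$$
For $x=0$, this holds because $\bar F(a)>1-1/C\ge1/C$. For $x>0$, apply (2) with $b=x+a$. The first alternative gives (5) directly, and the second gives $\bar F(b)>1/C$.

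Next, condition on the history and on $(u_t,y_t)$. We claim that each expert $h$ is penalized with probability at most $C\,\ell(h,u_t,y_t)$.

Suppose $y_t=+1$. A rejected agent has not moved. So if $h$ can be penalized at all, then $F(d_h(u_t))\ge F(m_t(u_t))\ge1/C$, and the claim follows.

Suppose $y_t=-1$ and some vertex is accepted. Let $v$ be the accepted vertex nearest to $u_t$, with ties broken by the fixed order, and let $x=d(u_t,v)$. A mistake occurs with probability $\bar F(x)$, and in that case $v_t=v$. If $h$ is then penalized, we have $d_h(u_t)\le x+m_t(v)$. By (5), $\bar F(x)\le C\bar F(d_h(u_t))$, which proves the claim.

Let $M$ count the learner's mistakes and $M_h$ the penalties of $h$. Each mistake removes at least a quarter of the total weight, so $2^{-M_h}\le|\mathcal H|(3/4)^M$. Hence $M\le2.5M_h+4\ln|\mathcal H|$. For the best expert, the claim gives $\mathbb E M_h\le C\cdot\mathsf{OPT}$. ∎

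### 4.2 Lower Bound

Let $\bar\ell(u,y)$ be the average of $\ell(h,u,y)$ over $h\in\mathcal H$.

**Lemma 4.2.** *Fix an instance, $K\ge1$ and $\delta>0$. Suppose that for every classifier $p$ available to the learner, some agent $(u,y)$ has $\ell(p,u,y)\ge K\bar\ell(u,y)+\delta$. Then the adversary can force $\mathsf{Mistake}\ge K\cdot\mathsf{OPT}+\delta T$.*

*Proof.* Play such an agent in every round. The best expert does at least as well as the average. ∎

All our lower bounds use the following extension of the star of [ABY23].

**Example 4.3 (the spider).** Fix $0<a<b$ and $n\ge1$. Join a center $x_0$ to $x_1,\dots,x_n$ by edges of weight $a$. For each $0\le i\le n$, attach a pendant vertex $z_i$ to $x_i$ by an edge of weight $b-a$. For $1\le i\le n$, expert $h^i$ accepts only $x_i$. Then
$$\bar\ell(x_0,+1)=F(a),\qquad\bar\ell(z_i,-1)\le\bar F(b)+1/n.\tag{6}$$

Given $p$, let $P=\max_vp(v)$. Choose $i$ such that $P$ is attained at $x_i$ or $z_i$, and let $g=P-p(z_i)$. An agent at $z_i$ either stays or moves to $x_i$, since all other vertices are farther and offer at most $P$. Therefore
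$$\ell(p,x_0,+1)\ge1-P,\qquad\ell(p,z_i,-1)=P-g\,F\Big(\frac{b-a}{g}\Big),\tag{7}$$
where the last product is $0$ if $g=0$.

**Theorem 4.4.** $\rho_{\rm det}\ge\kappa_{\rm det}$.

*Proof.* Let $1\le K<\kappa_{\rm det}$, and let $a,b$ violate both alternatives of (2). The first violation forces $a>0$. Choose $\delta>0$ such that $1\ge KF(a)+\delta$ and $\bar F(b-a)\ge K\bar F(b)+2\delta$. Take the spider with $n\ge K/\delta$.

If $P=0$, the agent $(x_0,+1)$ has loss 1. If $P=1$, the agent $(z_i,-1)$ has loss at least $\bar F(b-a)$. By (6), Lemma 4.2 applies. ∎

## 5 Fractional Classifiers

### 5.1 Lower Bound

**Lemma 5.1.** *Suppose that $K\ge1$, $0<a<b$ and $s>0$ satisfy*
$$K\bar F(b)<\min\Big\{\big(1-KF(a)\big)\bar F(s),\ \ 1-KF(a)-\frac{b-a}{s}\Big\}.$$
*Then $\rho_{\rm frac}\ge K$.*

*Proof.* Let $3\delta$ be the difference between the two sides, and take the spider with $n\ge K/\delta$. If $1-P\ge KF(a)+\delta$, the agent $(x_0,+1)$ meets the condition of Lemma 4.2.

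Otherwise consider $(z_i,-1)$. By (7), its loss is at least $P\bar F(s)$ when $g\ge(b-a)/s$, and at least $P-(b-a)/s$ when $g<(b-a)/s$. Since $P>1-KF(a)-\delta$, both bounds are at least $K\bar F(b)+2\delta\ge K\bar\ell(z_i,-1)+\delta$. ∎

**Theorem 5.2.** *We have $\rho_{\rm frac}\ge\kappa_{\rm frac}/2$. Moreover, if the support of $\mu$ has maximum $R\in(0,\infty)$, then*
$$\rho_{\rm frac}\ge\sup_{0<a\le R}\frac{a}{R\,F(a)}.\tag{8}$$

*Proof.* Let $1\le K<\kappa_{\rm frac}/2$, and let $a,b,s$ violate both alternatives of (3) with constant $2K$. Then $b-a<s<b$, so $a>0$. Also $KF(a)<1/2$ and $K\bar F(b)<\bar F(s)/2$. Together with the second violation, these give the hypothesis of Lemma 5.1.

For (8), let $1\le K<a/(RF(a))$. Take $b$ slightly above $R$ and $s$ slightly below $R$. Then $\bar F(b)=0<\bar F(s)$, and $1-(b-a)/s$ is arbitrarily close to $a/R>KF(a)$. So Lemma 5.1 applies again. ∎

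### 5.2 Upper Bound: Median-Ramp Algorithm

The proof of Theorem 4.1 used the fact that a rejected agent has not moved. This fails for fractional classifiers, where an agent can move and still be rejected. Nor can the learner explore at unpredictable times, as the randomized algorithms of [ABY23] do, because the adversary sees $p_t$.

We therefore build a classifier that is competitive and also keeps three quarters of the agents in place at every vertex. The effect of the remaining moves can then be inverted.

Assume $\kappa=\kappa_{\rm frac}<\infty$ and set $C=4\kappa$. Let $D=\{d(u,v):u,v\in\mathcal X\}$, a finite set. Put $\sigma_0=0$, and for positive $b\in D$ put
$$\sigma_b=\max_{a\in D,\ a<b}\frac{\big(1-CF(a)-C\bar F(b)\big)_+}{b-a}.$$
Define the *ramp* $\pi$ by $\pi(\infty)=0$ and
$$\pi(x)=\min\Big\{1,\ \min_{b\in D}\big[C\bar F(b)+\sigma_b\,(b-x)_+\big]\Big\}\qquad(x\in D).$$

**Lemma 5.3.**

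1. *For all $x\in D\cup\{\infty\}$, we have $\pi(x)\le C\bar F(x)$ and $1-\pi(x)\le CF(x)$.*
2. *Let $m$ be a median distance and $p=\pi\circ m$. An agent at $u$ moves with probability at most $p(u)/4$.*

*Proof.* (1) The case $x=\infty$ is immediate, so let $x\in D$. Taking $b=x$ gives the first inequality. For the second, we check that every term of the inner minimum is at least $1-CF(x)$. For $b>x$, this follows from the definition of $\sigma_b$. For $b\le x$, we have $C\bar F(b)\ge\bar F(x)\ge1-CF(x)$.

(2) We first show that for every $b\in D$,
$$\Pr[r\sigma_b\ge1]\le\kappa\bar F(b).\tag{9}$$
Assume $\sigma_b>0$. Let $s=1/\sigma_b$, and let $a$ attain the maximum defining $\sigma_b$. Then
$$1-\frac{b-a}{s}=C\big(F(a)+\bar F(b)\big).$$
If this quantity is positive, the second alternative of (3) fails for $K=\kappa$, since $C>\kappa$. So the first alternative holds, and it is (9).

Otherwise $F(a)=\bar F(b)=0$ and $s=b-a$. If $a=0$, then (9) is trivial. If $a>0$, the support of $\mu$ has a maximum $R\in[a,b]$. The triple $(a,\ R+a/2,\ R-a/4)$ then violates (3) for every $K$, contradicting $\kappa<\infty$. This proves (9).

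Now fix $u$. Nobody at $u$ moves if $p(u)=1$. The same holds if $m(u)=\infty$, because then $p\equiv0$ by (4). In the remaining case, $p(u)=C\bar F(b)+\sigma_b(b-m(u))_+$ for some $b\in D$. By (4), every $v$ satisfies
$$p(v)\le C\bar F(b)+\sigma_b\,(b-m(v))_+\le p(u)+\sigma_b\,d(u,v).$$
An agent who moves therefore has $r\sigma_b\ge1$. By (9), this has probability at most $\kappa\bar F(b)\le p(u)/4$. ∎

Let $Q(u,v)$ be the probability that an agent starting at $u$ ends at $v$ under $p=\pi\circ m$. The learner can compute this matrix from $\mu$. By Lemma 5.3, $\|I-Q\|_{\infty\to\infty}\le1/2$. Hence $Q$ is invertible, with $Q^{-1}=\sum_{j\ge0}(I-Q)^j$.

> **Algorithm 2.** Let $w_1$ be uniform on $\mathcal H$. In round $t$:
>
> 1. Compute $m_t$ from $w_t$ and publish $p_t=\pi\circ m_t$. Let $Q_t$ be its matrix of moves.
> 2. For each expert $h$, define two *charge* functions on $\mathcal X$:
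> $$c_{t,h}^{-}(u)=p_t(u)\,\mathbf 1\{d_h(u)\le m_t(u)\},\qquad c_{t,h}^{+}(u)=(1-p_t(u))\,\mathbf 1\{d_h(u)\ge m_t(u)\}.$$
> 3. Observe $(v_t,y_t)$. Let $c_{t,h}$ be the charge function with the sign of $y_t$, and set $\hat c_t(h)=(Q_t^{-1}c_{t,h})(v_t)$.
> 4. Update $w_{t+1}(h)\propto w_t(h)\,e^{-\hat c_t(h)/20}$.

**Theorem 5.4.** *If $\kappa_{\rm frac}<\infty$, Algorithm 2 satisfies $\mathsf{Mistake}\le20\kappa_{\rm frac}\cdot\mathsf{OPT}+100\ln|\mathcal H|$.*

*Proof.* Let $\mathbb E_t$ denote expectation given the history and $(u_t,y_t)$. Let $\lambda=p_t$ if $y_t=-1$, and $\lambda=1-p_t$ if $y_t=+1$. The learner's expected loss in this round is $\ell_t=\mathbb E_t\lambda(v_t)$. Since $v_t\sim Q_t(u_t,\cdot)$, the estimates are unbiased:
$$\mathbb E_t\hat c_t(h)=c_{t,h}(u_t).$$

*No expert is overcharged.* Lemma 5.3(1) and the monotonicity of $F$ give
$$c_{t,h}(u_t)\le C\,\ell(h,u_t,y_t).\tag{10}$$

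*The charges cover the learner's loss.* If $y_t=+1$, moves decrease $\lambda$, so $\ell_t\le\lambda(u_t)$. If $y_t=-1$, Lemma 5.3(2) gives $\ell_t\le\frac54\lambda(u_t)$. In both cases, experts of total weight at least $1/2$ have charge $\lambda(u_t)$. Thus
$$\mathbb E_t\langle w_t,\hat c_t\rangle\ge\tfrac12\lambda(u_t)\ge\tfrac25\ell_t.\tag{11}$$

*The variance is at most proportional to the loss.* Suppose $|f|\le\lambda$ pointwise. We claim that $|(I-Q_t)f|\le\lambda/2$ pointwise. Indeed,
$$\big|((I-Q_t)f)(u)\big|\le\sum_{v\ne u}Q_t(u,v)\big(\lambda(u)+\lambda(v)\big).$$
If $y_t=-1$, the probabilities in this sum total at most $\lambda(u)/4$, and each bracket is at most 2. If $y_t=+1$, they total at most $1/4$, and each bracket with $Q_t(u,v)>0$ is at most $2\lambda(u)$. This proves the claim.

Since $|c_{t,h}|\le\lambda$, summing the series for $Q_t^{-1}$ gives $|\hat c_t(h)|\le2\lambda(v_t)\le2$. Hence
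$$\mathbb E_t\hat c_t(h)^2\le4\ell_t.\tag{12}$$

Apply (1) to the losses $\hat c_t$ with $\eta=1/20$ and the best expert, and take expectations. By (10), (11) and (12),
$$\tfrac25\,\mathsf{Mistake}\le4\kappa\cdot\mathsf{OPT}+20\ln|\mathcal H|+\tfrac15\,\mathsf{Mistake}.$$
Rearranging gives the theorem. ∎

This completes the proof of Theorem 3.2.

## 6 Sublinear Regret

### 6.1 Upper Bound and an Exact Ratio

**Theorem 6.1.** *Suppose that $F(R)=1$ and $F(x)\le x/R$ for all $x\in[0,R]$. Then*
$$\rho_{\rm frac}=\sup_{0<x\le R}\frac{x}{R\,F(x)}.$$
*When this is finite, there is a learner under which almost surely no agent moves and*
$$\mathsf{Mistake}\le\rho_{\rm frac}\cdot\mathsf{OPT}+\sqrt{T\ln|\mathcal H|/2}.$$

In particular, a nondecreasing density $f$ on $[0,R]$ has $\rho_{\rm frac}=1/(Rf(0+))$. The uniform population has regret at most $\sqrt{T\ln|\mathcal H|/2}$.

*Proof.* Call the supremum $\rho$. The lower bound is (8). For the upper bound, let $f_h=(1-d_h/R)_+$ and publish $p_t=\sum_hw_t(h)f_h$. This classifier is $(1/R)$-Lipschitz, and $r_t<R$ almost surely, so $v_t=u_t$.

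Run Hedge with loss $f_h(u_t)$ when $y_t=-1$, and $1-f_h(u_t)$ when $y_t=+1$. The learner's loss equals the $w_t$-average of these losses. By assumption, $f_h\le\bar F(d_h)$ and $1-f_h\le\rho F(d_h)$. The bound now follows from Hedge's guarantee. ∎

### 6.2 Lower Bound

We now show that the uniform population is exceptional. For a classifier $p$, write $\operatorname{rej}(u)=\ell(p,u,+1)$ for the probability that an agent from $u$ is rejected. Also write
$$V_u(r)=\min_v\big[d(u,v)+r(1-p(v))\big].$$
An agent of value $r$ chooses a minimizer. The function $V_u(r)$ is nondecreasing in $r$ and 1-Lipschitz in $u$.

**Lemma 6.2.** *For every $p$ and $u$, there is a random variable $\tau\in[0,\infty]$ such that $\operatorname{rej}(u)=\mathbb E F(\tau)$ and $V_u(r)=\mathbb E\min\{\tau,r\}$ for all $r\ge0$.*

*Proof.* The function $V_u$ is concave and piecewise linear, with $V_u(0)=0$ and slopes in $[0,1]$. Its right derivative therefore equals $\Pr[\tau>r]$ for some $\tau$. Integrating gives the formula for $V_u$. By the tie-breaking rule, the right derivative is also the rejection probability of an agent of value $r$. Averaging over $r\sim\mu$ gives the formula for $\operatorname{rej}(u)$. ∎

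**Theorem 6.3.** *Suppose that $\lim_{x\downarrow0}F(x)/x$ exists and is finite, and that $\mu$ is not uniform on any interval $[0,R]$. Then on some instance every learner has regret $\Omega(T)$. In particular, $\rho_{\rm frac}>1$.*

*Proof.* The last statement follows from the first because $\mathsf{OPT}\le T$. Suppose that no instance forces linear regret. Lemma 4.2 with $K=1$ then gives:

$(\ast)$ For every instance and every $\delta>0$, some $p$ satisfies $\ell(p,u,y)\le\bar\ell(u,y)+\delta$ for all $(u,y)$.

Let $\varphi(x)=F(x)/x$ and $L=\sup_{x>0}\varphi(x)$. By hypothesis, $0<L<\infty$.

**Step 1: $F$ is $L$-Lipschitz.** On the spider, (7) gives
$$\ell(p,x_0,+1)+\ell(p,z_i,-1)\ge1-L(b-a).$$
By (6) and $(\ast)$, some $p$ makes the left side at most $F(a)+\bar F(b)+1/n+2\delta$. Letting $n\to\infty$ and $\delta\to0$ gives $F(b)-F(a)\le L(b-a)$. For $a=0$, this holds by the definition of $L$.

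It follows that $\varphi$ extends continuously to $[0,\infty)$. It vanishes at infinity, so it attains its supremum. If $\varphi(x)=L$ for some $x>0$, the Lipschitz bound forces $\varphi\equiv L$ on $[0,x]$. In every case, then, $\varphi(0)=L$. Consequently $\varphi$ is positive everywhere.

If $F(1/L)=1$, the same observation shows that $\mu$ is uniform on $[0,1/L]$. Hence $F(1/L)<1$.

**Step 2: bounds on the rejection probability.** We have $\varphi(x)<L$ for all $x\ge1/L$. By continuity, there is $s\in(0,1/L)$ such that
$$L':=\max_{x\ge s}\varphi(x)<L.$$
Choose $N\ge1/L'$ with $F(N)>Ls$, and let $\gamma=\min_{[0,N]}\varphi>0$. Checking the ranges $\tau\le s$, $s\le\tau\le N$ and $\tau\ge N$ separately gives
$$\gamma\min\{\tau,N\}\le F(\tau)\le(L-L')\min\{\tau,s\}+L'\min\{\tau,N\}.$$
By Lemma 6.2, every $p$ and $u$ therefore satisfy
$$\gamma V_u(N)\le\operatorname{rej}(u)\le(L-L')V_u(s)+L'V_u(N).\tag{13}$$

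**Step 3: the instance.** The idea is to offer a true negative two destinations. One is nearer and almost certain, and the other is farther and essentially certain. Agents of different values choose differently, and together they are accepted too often.

Fix $\theta\in(0,1)$ with $2L\theta/\gamma<1-\theta$, and let $\xi\in(0,L]$ be arbitrary. Choose $b>0$ so small that $\varphi(b)\ge L-\xi\theta$. Set $a=\theta b$ and $\delta=\xi a$, so that $F(b)\ge Lb-\delta$.

Take the spider with $n\ge1/\delta$. Attach to each $z_i$ a new vertex $e_i$ by an edge of weight $b$, and let every expert also accept all the $e_i$. The estimates (6) still hold, and $\bar\ell(e_i,+1)=0$. So the classifier $p$ given by $(\ast)$ satisfies, for all $i$,
$$\operatorname{rej}(e_i)\le\delta,\qquad\operatorname{rej}(x_0)\le La+\delta,\qquad\operatorname{rej}(z_i)\ge Lb-3\delta.\tag{14}$$

**Step 4: the contradiction.** By (13) and (14), $V_{x_0}(N)\le2La/\gamma<b-a$. An agent at $x_0$ with value at most $N$ therefore travels less than $b-a$, and ends in $\{x_0,\dots,x_n\}$. Let $x_i$ maximize $p$ on this set. Then
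$$(1-p(x_i))\,F(N)\le\operatorname{rej}(x_0)\le(L+\xi)a.$$
The two destinations available from $z_i$ now give
$$V_{z_i}(s)\le b-a+\frac{s(L+\xi)a}{F(N)},\qquad V_{z_i}(N)\le b+V_{e_i}(N)\le b+\frac{\delta}{\gamma}.$$
Substitute these into the upper bound in (13), and compare with $\operatorname{rej}(z_i)\ge Lb-3\delta$. Cancelling $Lb$ and dividing by $a$, we obtain
$$(L-L')\Big(1-\frac{s(L+\xi)}{F(N)}\Big)\le\xi\Big(3+\frac{L'}{\gamma}\Big).$$
None of $s,L',N,\gamma$ depends on $\xi$. As $\xi\to0$, the right side vanishes. The left side has a positive limit, because $F(N)>Ls$. This is a contradiction. ∎

### 6.3 Discussion on Transparency

For identical agents, [ABY23] show that sublinear regret is possible when the learner's coins are revealed to the agents, and impossible when they are hidden. Theorem 6.3 shows that the impossibility holds far beyond identical agents. Theorem 6.1 identifies the exception. Under uniform values, an expert's acceptance probability falls with distance at exactly the rate that deters the most motivated agent. The learner can then offer each agent, without any movement, what the experts would have given on average.

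Theorem 6.3 does need some condition at zero, as the next result shows. Its proof is in Appendix A.2.

**Proposition 6.4.** *Suppose that $r=0$ with probability $\beta>1/2$, and that $r$ is otherwise uniform on $[0,R]$. Then fractional classifiers achieve regret at most $\sqrt{2T\ln|\mathcal H|}/(2\beta-1)$ on every instance.*

## 7 Conclusion and Open Problems

Whether the degree barrier exists is a property of the population, and two explicit indices decide it for every population. They also separate fractional from deterministic classifiers, whose worst-case ratios agree up to constants when agents are identical.

Three questions remain. The first is to find $\rho_{\rm frac}$ exactly beyond Theorem 6.1, for example for exponential values. The second is to characterize sublinear regret when $F(x)/x$ has no finite limit at zero. The third is to determine which guarantees survive when $\mu$ must itself be learned from manipulated features.

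## A Supplementary Materials

### A.1 Proof of Corollary 3.3

By Theorem 3.2, it suffices to estimate the indices. Condition (3) can fail only if $b-a<s<b$. In that range,
$$1-\frac{b-a}{s}\le\frac ab.\tag{15}$$

**Part 1.** Let $\beta=\Pr[r=0]$. For $a=0$, the first alternative of (2) holds. For $a>0$, we have $F(a)\ge\beta$. Hence $\kappa_{\rm det}\le1/\beta$.

Now let the support have maximum $R$. The case $R=0$ is trivial. Otherwise take $a\in(0,R)$ and $b=R+a/2$. Then $\bar F(b)=0<\bar F(b-a)$, so $\kappa_{\rm det}\ge1/F(a)$. Let $a\downarrow0$.

**Part 2.** By Part 1, we may assume that $\bar F(b_0)>0$ for some $b_0>0$. If $b\le b_0$, the second alternative of (3) holds with $K=1/\bar F(b_0)$. If $b>b_0$, then $a/b\le\min\{1,a/b_0\}=O(F(a))$ by hypothesis, and (15) applies. The converse follows from (8).

**Part 3.** Implied constants below depend only on $\alpha$ and $k$. We have $F(x)=\Theta(x^\alpha)$ on $(0,1]$. The hazard rate is continuous and positive, and by l'Hôpital's rule it is asymptotic to $kx^{k-1}$. So for $b\ge2$ and $b-1\le s\le b$,
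$$\ln\frac{\bar F(s)}{\bar F(b)}=\Theta\big((b-s)\,b^{k-1}\big).\tag{16}$$
If $a\ge1$ or $b\le2$, then $F(a)+\bar F(b)\ge\min\{F(1),\bar F(2)\}>0$. In that case (2) and (3) hold with a fixed $K$. So assume $a<1$ and $b>2$.

If $k\le1$, then (16) bounds $\bar F(b-a)/\bar F(b)$ by a constant, and both indices are finite.

From now on let $k>1$. For fixed $a>0$, the same quotient tends to infinity with $b$. This gives $\kappa_{\rm det}\ge1/F(a)$ for all small $a$, so $\kappa_{\rm det}=\infty$.

Suppose $1/\alpha+1/k\ge1$, that is, $\alpha\le k/(k-1)$. If $ab^{k-1}\le1$, then (16) gives the first alternative of (3) with a fixed $K$. Otherwise
$$a/b\le a^{k/(k-1)}\le a^\alpha=O(F(a)),$$
and (15) gives the second alternative. Hence $\kappa_{\rm frac}<\infty$.

Suppose instead $\alpha(k-1)>k$, and fix $K$. Set $a=2Ab^{1-k}$ and $s=b-a/2$. By (16), a large enough constant $A$ makes the first alternative of (3) fail for all large $b$. As $b\to\infty$,
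$$1-\frac{b-a}{s}\ge Ab^{-k},\qquad F(a)+\bar F(b)=O\big(A^\alpha b^{-\alpha(k-1)}\big)=o(b^{-k}).$$
So the second alternative eventually fails too, and $\kappa_{\rm frac}=\infty$. ∎

### A.2 Proof of Proposition 6.4

Rescale so that $R=1$. For a function $f$ on $\mathcal X$, let $f^*(u)=\max_v[f(v)-d(u,v)]$. This is the least 1-Lipschitz function above $f$. By Lemma 6.2, an agent from $u$ with a uniform value is accepted by $p$ with probability $1-V_u(1)=p^*(u)$. Under $\mu$, the acceptance probability is therefore $\beta p+(1-\beta)p^*$.

Given a distribution $w$ on $\mathcal H$, let
$$q=\sum_hw(h)\bar F(d_h),\qquad g=\sum_hw(h)(1-d_h)_+,\qquad p=\frac{q-(1-\beta)q^*}{\beta}.$$
The function $g$ is 1-Lipschitz, and $(1-\beta)g\le q\le g$. Hence $q\le q^*\le g$, which gives $0\le p\le q\le1$.

We claim that $p^*=q^*$. Since $p\le q$, we have $p^*\le q^*$. Conversely, fix $u$ and choose $v$ with $q^*(u)=q(v)-d(u,v)$. As $q^*$ is 1-Lipschitz, $q^*(v)=q(v)$, and so $p(v)=q(v)$. Thus $p^*(u)\ge q^*(u)$.

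It follows that $\beta p+(1-\beta)p^*=q$. In other words, $\ell(p,u,y)=\sum_hw(h)\ell(h,u,y)$ for every agent.

In round $t$, publish this classifier for $w=w_t$. Agents move with probability at most $1-\beta$. So the matrix of moves satisfies $\|I-Q_t\|_{\infty\to\infty}\le2(1-\beta)<1$, and $\|Q_t^{-1}\|_{\infty\to\infty}\le1/(2\beta-1)$. The estimates $\big(Q_t^{-1}\ell(h,\cdot,y_t)\big)(v_t)$ are unbiased for $\ell(h,u_t,y_t)$, and they lie in an interval of length $2/(2\beta-1)$. Running Hedge on them and taking expectations gives the stated regret. ∎
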